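# A Lower Bound for Adaptive Linear Regression on Every Irreducible Covariate Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for regression with adaptive covariates use specially chosen covariate sets. We prove a lower bound for every finite covariate set, in terms of the dimension $r$ of its irreducible component containing the target direction. Suppose that the noise is Gaussian, the sampling policy is unknown, $r$ is large and the horizon exceeds an explicit threshold. Then every estimator needs confidence intervals at least $r^{1/4-\varepsilon}$ times as wide as the fixed-design standard error, and least squares needs a factor of order $\sqrt r$. Neither exponent can be increased. We also show that $K$ covariates cost at most $(K(K-r+1))^{1/4}$ up to logarithms. Explicit sets attain this bound and realise every exponent between $1/4$ and $1/2$.

## 1. Introduction

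Fix a finite set $\mathcal X\subset\mathbb R^d\setminus\{\mathbf 0\}$ and a nonzero vector $v$ in its span. In each of $n$ rounds a possibly randomised policy uses the past data to select $x_t\in\mathcal X\cup\{\mathbf 0\}$, and receives

$$y_t=\langle x_t,\theta\rangle+\eta_t .$$

Here $\theta\in\mathbb R^d$ is unknown, and $\eta_t$ is standard Gaussian and independent of $x_t$ and the past. Selecting $\mathbf 0$ amounts to skipping the round. An estimator $\mathcal E$ of $\langle v,\theta\rangle$ sees the data but is not told the policy.

**Performance measure** Let

$$\sigma=\min\Big\{\|w\|:\ \sum_{t=1}^n w_tx_t=v\Big\},$$

with $\min\emptyset=\infty$. When $D=\sum_t x_tx_t^\top$ is invertible, $\sigma=\|v\|_{D^{-1}}$. The least squares estimator $\mathcal E_{\rm LS}=\sum_t w_ty_t$ uses the minimising weights, and under a fixed design its error has law $\mathcal N(0,\sigma^2)$. Define the *price of adaptivity* by

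$$\mathfrak P_n(\mathcal E)=\inf\Big\{\beta>0:\ \mathbb P\big(|\mathcal E-\langle v,\theta\rangle|>\beta\sigma\big)\le \tfrac1{10}\ \text{ for all $\theta$ and all policies}\Big\},$$

and let $\mathfrak P_n^\star=\inf_{\mathcal E}\mathfrak P_n(\mathcal E)$. For fixed designs the corresponding number is below $1.65$.

The self-normalised inequality of Abbasi-Yadkori et al. (2011) pays a factor of about $\sqrt d$. Lattimore (2023) showed that no estimator avoids this when the covariates can be tailored to the lower bound. In applications, however, $\mathcal X$ is given. Which sets allow a small price?

Some do. If $\mathcal X$ is a basis and $v\in\mathcal X$, then only one covariate matters. More generally, let $U$ be a subspace of smallest dimension such that

$$v\in U,\qquad \mathbb R^d=U\oplus U',\qquad \mathcal X\subset U\cup U'\quad\text{for some subspace }U'.$$

We call $U$ the *irreducible component* of $v$ and put $r=\dim U$. Covariates in $U'$ affect neither $\sigma$ nor $\mathcal E_{\rm LS}$. Let $K=|\mathcal X\cap U|$ and $\ell=\log(2K\log(4n))$. Let $\Delta$ be the ratio of the largest to the smallest nonzero absolute determinant of $r$ vectors from $(\mathcal X\cap U)\cup\{v\}$, computed in any basis of $U$.

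We show that a splitting of this kind is the only way to obtain a small price at all horizons. For every $\varepsilon>0$, every $(\mathcal X,v)$ with $r\ge r_0(\varepsilon)$, and every $n\ge r^6\Delta^4$,

$$r^{1/4-\varepsilon}\le\mathfrak P_n^\star\le C\sqrt\ell\,\min\Big\{\sqrt r,\ \big(K(K-r+1)\big)^{1/4}\Big\},\qquad \frac{\sqrt r}{50}\le \mathfrak P_n(\mathcal E_{\rm LS})\le C\sqrt{r\ell}.$$

The first inequality is the main result.

**A note on the set-up** The price is a worst case over pairs of parameter and policy, so the hard policy may depend on $\theta$. This is the sense in which self-normalised intervals are valid. Lattimore's example has the further property that the statistician knows the policy, and ours does not. We impose no bound on $\theta$ and use no regularisation.

**Motivation and related work** The closest work is by Lattimore (2023), who treats continuous time and lets one coordinate of the covariate take arbitrary real values. Khamaru et al. (2021) give a discrete-time lower bound for a specially constructed design. Hu and Simchi-Levi (2026) obtain the minimax confidence width in the worst case over kernels. Exercise 20.2 of Lattimore and Szepesvári (2020) shows that least squares can pay $\sqrt d$. All of these exhibit particular hard examples, whereas our lower bounds apply to a prescribed set.

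Smaller intervals are available under restrictions on the policy, such as sufficient exploration (Deshpande et al., 2018) or few adaptive coordinates (Lin et al., 2023). A fourth root also appears in a different problem, the minimax regret with adaptively chosen action sets (Jin, 2026).

Our starting point is Lattimore's idea of keeping each covariate orthogonal to a martingale. He chooses the covariates to fit the martingale. We cannot do that, so we make the martingale visit the hyperplanes orthogonal to the available covariates.

**Notation** We write $\|x\|_A^2=x^\top Ax$ and $\langle x,y\rangle_A=x^\top Ay$. The identity matrix is $I$, matrix norms are operator norms, and $[\varphi]$ is the matrix quadratic variation of $\varphi$. The letter $C$ denotes a universal constant, except in Section 3, where it may depend on an integer $k$. The price is unchanged by an invertible linear change of coordinates or a rescaling of $v$. In the general bounds, our policies and estimators ignore covariates outside $U$, so we discard these and identify $U$ with $\mathbb R^r$.

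## 2. Construction

**Theorem 1** *For every $\varepsilon>0$ there is an $r_0$ such that, for every $(\mathcal X,v)$ with $r\ge r_0$ and every $n\ge r^6\Delta^4$,*

$$\mathfrak P_n^\star\ge r^{1/4-\varepsilon}.$$

The construction rests on two lemmas. The first converts a martingale that is nearly orthogonal to the covariates into a lower bound. Its continuous time parameter is only a device for generating the covariates.

**Lemma 2** *Let $(\varphi_s)_{s\in[0,S]}$ be a continuous local martingale in the parameter space, with filtration $(\mathscr B_s)$ and $\mathrm d[\varphi]_s=\Sigma(s)\,\mathrm ds$. Let $\tau_1\le\dots\le\tau_n\le S$ be stopping times, let $x_t\in\mathcal X\cup\{\mathbf 0\}$ be $\mathscr B_{\tau_t}$-measurable, and put $D(s)=\sum_{t:\tau_t<s}x_tx_t^\top$. Suppose that almost surely*

$$\sum_{t=1}^n\langle x_t,\varphi_{\tau_t}\rangle^2\le\frac1{16},\qquad \int_0^S\big\|\Sigma(s)^{1/2}D(s)\Sigma(s)^{1/2}\big\|\,\mathrm ds\le\frac12. \tag{1}$$

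*If $\beta>0$ and $\mathbb P(\langle v,\varphi_S\rangle\ge\beta\sigma)\ge1/3$, then $\mathfrak P_n^\star\ge\beta$.*

The second lemma finds, inside any irreducible set, a design in which no single covariate says much about the target.

**Lemma 3** *Let $r\ge2$. After a linear change of coordinates and a rescaling of $v$, we have $\|v\|=1$, and $\mathcal X$ contains vectors $b_jz_j$ for $1\le j\le J\le r^2$, where $b_j\ne0$ and $\|z_j\|=1$. Moreover, for some $c_j>0$,*

$$\sum_jc_jz_jz_j^\top=I,\qquad\langle z_j,v\rangle=\frac1{\sqrt r},\qquad\sum_jb_j^2=1,\qquad b_j^{-2}\le r^4\Delta^4. \tag{2}$$

The proofs are in Appendices B and C. We work in these coordinates.

To *measure $z_j$ with weight $\lambda\ge1$* means to select $b_jz_j$ exactly $\lceil\lambda c_j/b_j^2\rceil$ times. Measuring every $j$ in a set $\mathcal J$ increases the design matrix by

$$\lambda\sum_{j\in\mathcal J}c_jz_jz_j^\top+R,\qquad 0\preceq R\preceq I, \tag{3}$$

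and takes at most $2\lambda r^5\Delta^4$ rounds.

**The martingale** Fix an integer $k\ge1$ and let

$$L=r^{1/(2k+2)},\qquad Q=(\log r)^2,\qquad\lambda_i=L^{k+1-i}\quad(0\le i\le k+1).$$

Start at $\varphi_0=v/8$, and at time zero measure every $z_j$ with weight $1$. The process then passes through levels $i=1,\dots,k$. Each level consists of $2k$ *repair phases* followed by one *main phase*. Number the phases consecutively as $p=1,\dots,S$, where $S=k(2k+1)$. Phase $p$ occupies the time interval $[p-1,p]$.

Let $V_i$ be the design matrix accumulated in levels $1,\dots,i$, excluding time zero, with $V_{-1}=V_0=0$. Define

$$W_i=V_{i-1}+\lambda_iI,\qquad A_i=\lambda_iW_i^{-1}\preceq I,\qquad\Gamma_i=\frac{L^{2i}}rA_i .$$

These matrices are known when level $i$ begins. In phase $p$ of level $i$, let $\varphi$ move as a Brownian motion with covariance

$$\Sigma_p=\begin{cases}Q^p\,\Gamma_{i-1}&\text{in a repair phase},\\ Q^p\,\Gamma_i&\text{in the main phase}.\end{cases}$$

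In each phase of level $i$, measure $z_j$ with weight $\lambda_i$ at the first time, if any, that $\langle z_j,\varphi_s\rangle=0$. Unused rounds are skipped at the end.

In a main phase, a hyperplane is hit with high probability unless the martingale now moves too slowly in the direction of its normal. The repair phases make those slow covariates dispensable.

**Pairwise comparisons** Let $\mathcal X$ consist of one vector $e_a-e_b$ for each edge of a 2-connected graph on $d$ vertices, and let $v$ be the difference of any two vertices. Then $r=d-1$, and $\Delta=1$ by total unimodularity. For large $d$, every such graph therefore has price at least $(d-1)^{1/4-\varepsilon}$ by horizon $d^6$.

**Other action sets** If $\mathcal X$ contains $d+1$ vectors in general position, then $r=d$ for every $v$. If $\mathcal X$ and $v$ have integer entries of magnitude at most $H$, then $\Delta\le(rH)^r$. In that case $\log\log n=O(\log(r\log 2H))$ at the threshold horizon, so the law of the iterated logarithm does not account for the lower bound.

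## 3. Proof of Theorem 1

We check the hypotheses of Lemma 2 in five steps. The integer $k$ is fixed and $r$ is large in terms of $k$. All $o(1)$ terms are uniform over $(\mathcal X,v)$ as $r\to\infty$.

**Step 1: The conditions in (1)** Only the measurements at time zero contribute to the first sum in (1). By (3), they contribute at most $2/64$.

Also by (3), $V_i-V_{i-1}\preceq(4k+2)\lambda_iI$. Hence

$$W_i/L\preceq W_{i+1}\preceq CW_i,\qquad D(s)\preceq 2I+V_i\preceq CW_i\quad\text{during level }i. \tag{4}$$

Since $\Gamma_i=L^{k+1+i}W_i^{-1}/r$, it follows that $\Gamma_i\succeq(L/C)\Gamma_{i-1}\succeq\Gamma_{i-1}$. Putting $\Sigma_0=\Gamma_0=I/r$, we obtain

$$\Sigma_p\succeq Q\Sigma_{p-1},\qquad\Sigma_p\preceq\frac{Q^S}LW_i^{-1}\quad\text{for phases $p$ of level }i. \tag{5}$$

The integral in (1) is therefore at most $CQ^S/L=o(1)$.

As $W_i\succeq I$, the variance of $\langle v,\varphi_S\rangle$ is also $o(1)$. Thus

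$$\mathbb P(\langle v,\varphi_S\rangle\ge1/16)=1-o(1). \tag{6}$$

All measurement weights are at most $\lambda_1\le\sqrt r$. The number of rounds is at most $Cr^{11/2}\Delta^4\le r^6\Delta^4$.

**Step 2: Hitting probabilities** Let $E_p$ be the event that

$$|\langle z_j,\varphi_q\rangle|\le\tfrac12\sqrt Q\,\|z_j\|_{\Sigma_q}\qquad\text{for all $j$ and all integers }0\le q\le p.$$

These events decrease in $p$, and $E_0$ holds by (2).

The increment of $\langle z_j,\varphi\rangle$ over phase $q$ is conditionally Gaussian with standard deviation $\|z_j\|_{\Sigma_q}$. There are at most $Sr^2$ such increments. With probability $1-o(1)$, each is at most $3\sqrt{\log r}$ standard deviations in absolute value. The standard deviations grow geometrically by (5), so on this event $|\langle z_j,\varphi_q\rangle|\le6\sqrt{\log r}\,\|z_j\|_{\Sigma_q}$. Hence $\mathbb P(E_S)=1-o(1)$.

Let $\pi_{pj}$ be the conditional probability, at time $p-1$, that $z_j$ is not measured in phase $p$. By Fact 8(a) in Appendix A, on $E_{p-1}$,

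$$\pi_{pj}\le\frac{\sqrt Q\,\|z_j\|_{\Sigma_{p-1}}}{2\|z_j\|_{\Sigma_p}}\le\frac12. \tag{7}$$

Let $\alpha=L^{-1/(2k)}$. Call $j$ *slow* at level $i$ if $\|z_j\|_{A_i}\le\alpha\|z_j\|_{A_{i-1}}$, and *fast* otherwise. If $p$ is the main phase of level $i$ and $j$ is fast, the first inequality in (7) gives

$$\pi_{pj}\le\frac{\|z_j\|_{A_{i-1}}}{2L\|z_j\|_{A_i}}\le\frac1{\alpha L}. \tag{8}$$

**Step 3: Removing the slow covariates** Fix a level $i$ and let $p_i=(i-1)(2k+1)$ be its starting time. We write $v$ as a combination of measured covariates, fast covariates and a small remainder.

Set $u_0=v$. Given $u_{q-1}$, where $1\le q\le2k$, let $a_{qj}=\langle z_j,A_iu_{q-1}\rangle$. By (2) and the definition of $W_i$,

$$u_{q-1}=V_{i-1}W_i^{-1}u_{q-1}+\sum_jc_ja_{qj}z_j,\qquad\sum_jc_ja_{qj}^2=\|A_iu_{q-1}\|^2\le\lambda_i\|u_{q-1}\|^2_{W_i^{-1}}. \tag{9}$$

Let $p=p_i+q$, let $H_j$ indicate that $z_j$ is measured in phase $p$, and let $\xi_j=1-H_j/(1-\pi_{pj})$. Then $u_{q-1}=o_q+h_q+f_q+u_q$, where

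$$\begin{aligned}
o_q&=V_{i-1}W_i^{-1}u_{q-1}, & h_q&=\sum_{j\text{ slow}}\frac{c_ja_{qj}H_j}{1-\pi_{pj}}z_j,\\
f_q&=\sum_{j\text{ fast}}c_ja_{qj}z_j, & u_q&=\sum_{j\text{ slow}}c_ja_{qj}\xi_jz_j .
\end{aligned}$$

Condition on $\mathscr B_{p-1}$ and suppose that $E_{p-1}$ holds. By (7), each $\xi_j$ has mean zero and variance at most one. It is a function of the Brownian motion $\langle z_j,\varphi\rangle$ during phase $p$. Since $\Sigma_p$ is a multiple of $A_{i-1}$, Fact 8(b) gives

$$\big|\mathbb E[\xi_j\xi_l\mid\mathscr B_{p-1}]\big|\le\frac{|\langle z_j,z_l\rangle_{A_{i-1}}|}{\|z_j\|_{A_{i-1}}\|z_l\|_{A_{i-1}}}.$$

Expand $\|u_q\|_{A_i}^2$, and apply $|ab|\le(a^2+b^2)/2$ to the numbers $a_{qj}/\|z_j\|_{A_{i-1}}$. This yields

$$\begin{aligned}
\mathbb E\big[\|u_q\|^2_{A_i}\mid\mathscr B_{p-1}\big]
&\le\sum_{j\text{ slow}}\frac{c_ja_{qj}^2}{\|z_j\|^2_{A_{i-1}}}\sum_lc_l\,|\langle A_{i-1}z_j,z_l\rangle|\,|\langle A_iz_j,z_l\rangle|\\
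&\le\sum_{j\text{ slow}}c_ja_{qj}^2\,\frac{\|A_{i-1}z_j\|\,\|A_iz_j\|}{\|z_j\|^2_{A_{i-1}}}\\
&\le\alpha\|u_{q-1}\|_{A_i}^2 .
\end{aligned}$$

The second line uses Cauchy–Schwarz and (2). The third uses (9), the definition of slow, and the inequality $\|Az\|\le\|z\|_A$ for $0\preceq A\preceq I$.

Define $R_i=\mathbb E[\mathbf 1_{E_{p_i}}\|v\|^2_{W_i^{-1}}]$ for $1\le i\le k+1$. Since the events $E_p$ decrease, induction on $q$ gives

$$\mathbb E\Big[\mathbf 1_{E_{p_i+q}}\|u_q\|^2_{W_i^{-1}}\Big]\le\alpha^qR_i. \tag{10}$$

**Step 4: The cost of one level** We claim that

$$R_{i+1}\le(C/\alpha)R_i. \tag{11}$$

We bound each term of $v=\sum_{q=1}^{2k}(o_q+h_q+f_q)+u_{2k}$ in the norm $\|\cdot\|_{W_{i+1}^{-1}}$. By Cauchy–Schwarz, whenever $\lambda\sum_{j\in\mathcal J}c_jz_jz_j^\top\preceq W_{i+1}$,

$$\Big\|\sum_{j\in\mathcal J}c_ja_jz_j\Big\|^2_{W_{i+1}^{-1}}\le\frac1\lambda\sum_{j\in\mathcal J}c_ja_j^2. \tag{12}$$

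This applies with $\lambda=\lambda_i$ if every $j\in\mathcal J$ is measured in level $i$. It applies with $\lambda=\lambda_i/L$ to any $\mathcal J$.

*Measured terms.* Since $V_{i-1}\preceq W_{i+1}$, we have $V_{i-1}W_{i+1}^{-1}V_{i-1}\preceq V_{i-1}\preceq W_i$. Therefore $\|o_q\|^2_{W_{i+1}^{-1}}\le\|u_{q-1}\|^2_{W_i^{-1}}$. On $E_{p_i+q-1}$, equations (7), (9) and (12) give $\|h_q\|^2_{W_{i+1}^{-1}}\le4\|u_{q-1}\|^2_{W_i^{-1}}$.

*Fast terms.* Split $f_q$ according to whether $z_j$ is measured in the main phase. The measured part has squared norm at most $\|u_{q-1}\|^2_{W_i^{-1}}$. The other part has squared norm at most

$$\frac L{\lambda_i}\sum_{j\text{ fast and missed}}c_ja_{qj}^2 .$$

The coefficients $a_{qj}$ are known before the main phase starts. By (8) and (9), the conditional expectation of this sum on $E_{p_i+2k}$ is at most $\alpha^{-1}\|u_{q-1}\|^2_{W_i^{-1}}$.

*Remainder.* By (4) and (10),

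$$\mathbb E\Big[\mathbf 1_{E_{p_i+2k}}\|u_{2k}\|^2_{W_{i+1}^{-1}}\Big]\le L\alpha^{2k}R_i=R_i.$$

The number of terms depends only on $k$, and $E_{p_{i+1}}$ is contained in all the events just used. The triangle inequality and (10) now prove (11).

**Step 5: Conclusion** We have $R_1=L^{-k}$, so (11) gives $R_{k+1}\le CL^{1/2-k}$. The final design matrix satisfies $D\succeq I+V_k=W_{k+1}$. By Markov's inequality, Step 2 and (6), with probability at least $1/2-o(1)$,

$$\sigma^2\le2CL^{1/2-k}\qquad\text{and}\qquad\langle v,\varphi_S\rangle\ge1/16 .$$

Lemma 2 then gives

$$\mathfrak P_n^\star\ge\frac1C\,L^{(2k-1)/4}=\frac1C\,r^{(2k-1)/(8k+8)} .$$

Choose $k$ so that this exponent exceeds $1/4-\varepsilon$, and then take $r_0$ large. ∎

## 4. Least squares estimator

For least squares the exponent is the same on every covariate set.

**Theorem 4** *For every $(\mathcal X,v)$ and $n$, we have $\mathfrak P_n(\mathcal E_{\rm LS})\le C\sqrt{r\ell}$. If $r\ge C$ and $n\ge r^6\Delta^4$, then $\mathfrak P_n(\mathcal E_{\rm LS})\ge\sqrt r/50$. The lower bound holds at $\theta=\mathbf 0$ with a policy that uses two batches.*

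**Proof** The upper bound is proved in Appendix D. For the lower bound, use the coordinates of Lemma 3 and let $\lambda=1000$.

First measure every $z_j$ with weight $\lambda$. Let $D_1$ be the resulting design matrix and let $G=D_1^{-1/2}\sum_tx_ty_t$, which has law $\mathcal N(\mathbf 0,I)$. Then measure, with weight $\lambda/10$, every $z_j$ with $\langle z_j,G\rangle<0$. By (3),

$$D=\lambda(I+B/10)+R,\qquad B=\sum_{j:\langle z_j,G\rangle<0}c_jz_jz_j^\top\preceq I,\qquad0\preceq R\preceq2I .$$

The error of least squares is $\langle D^{-1}v,D_1^{1/2}G\rangle$ plus a contribution from the second batch. The latter is conditionally a centred Gaussian with variance at most $\sigma^2$.

We have $\|(I+B/10)^{-1}-(I-B/10)\|\le1/100$. The rounding terms in $D$ and $D_1$ change $\sqrt\lambda\,\langle D^{-1}v,D_1^{1/2}G\rangle$ by at most $3\|G\|/\lambda$. Hence

$$\sqrt\lambda\,\langle D^{-1}v,D_1^{1/2}G\rangle\ge\langle v,G\rangle+\frac{F(G)}{10}-0.013\|G\|,$$

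where

$$F(G)=-\langle Bv,G\rangle=\frac1{\sqrt r}\sum_jc_j\max\{0,-\langle z_j,G\rangle\}.$$

Since $\sum_jc_j=r$, the mean of $F(G)$ is $\sqrt{r/(2\pi)}\ge0.39\sqrt r$. By Cauchy–Schwarz and (2), $F$ is 1-Lipschitz, so $F(G)$ has variance at most one. Also $\|G\|=\sqrt r+O_{\mathbb P}(1)$ and $\sigma\le\lambda^{-1/2}$. The error divided by $\sigma$ is therefore at least $0.026\sqrt r-O_{\mathbb P}(1)$, uniformly over $(\mathcal X,v)$. ∎

## 5. The range of possible prices

When few covariates are redundant, discarding some observations improves on least squares by a polynomial factor.

**Theorem 5** *For every $(\mathcal X,v)$ and $n$, with $m=K-r+1$,*

$$\mathfrak P_n^\star\le C(Km)^{1/4}\sqrt\ell .$$

**Proof** Let $N_x$ be the number of observations of $x$. Let $u$ minimise $\sum_xu_x^2/N_x$ subject to $\sum_xu_xx=v$, with $u_x=0$ when $N_x=0$. The minimum is $\sigma^2$, which we may assume is finite.

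Put $M=\sqrt{Km}\le K$. Let $n_x$ be the smallest member of $\{1,2,4,\dots\}$ with $n_x\ge Mu_x^2/\sigma^2$, and note that $n_x\le2Kn$. The estimator is $\sum_xu_x\bar y_x$, where $\bar y_x$ averages the first $\min(n_x,N_x)$ responses to $x$.

Realise the noise as an array of independent Gaussians, with one infinite sequence for each $x$. Let $\bar\eta_{x,j}$ be the mean of the first $j$ entries for $x$. The error is

$$\sum_xu_x\bar\eta_{x,n_x}+\sum_{x\in\mathcal A}u_x(\bar\eta_{x,N_x}-\bar\eta_{x,n_x}),\qquad\mathcal A=\{x:1\le N_x<n_x\}. \tag{13}$$

For $x\in\mathcal A$ we have $N_x<2Mu_x^2/\sigma^2$, and hence $|\mathcal A|\le2M$. The maximal inequality on dyadic blocks shows that, with probability at least $0.95$, we have $|\bar\eta_{x,j}|\le C\sqrt{\ell/j}$ for all $x$ and all $j\le2Kn$. By Cauchy–Schwarz, the second sum in (13) then has absolute value at most $C\sigma\sqrt{M\ell}$.

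For the first sum, observe that $u/\sigma$ lies in the $m$-dimensional space

$$\mathcal U=\Big\{u':\sum_xu'_xx\in\mathbb Rv\Big\}.$$

The vector $(n_x)$ is determined by the position of $u/\sigma$ relative to at most $CK\log(4Kn)$ fixed affine hyperplanes. It therefore takes at most $(CK\log(4Kn))^m\le e^{Cm\ell}$ values.

For each fixed value, $(\sqrt{n_x}\,\bar\eta_{x,n_x})_x$ is a standard Gaussian vector. Project it on the $m$-dimensional space $\{(u'_x/\sqrt{n_x})_x:u'\in\mathcal U\}$. By a union bound, with probability at least $0.95$ all these projections have norm at most $C\sqrt{m\ell}$. Since $\sum_xu_x^2/n_x\le K\sigma^2/M$, the first sum in (13) has absolute value at most $C\sigma\sqrt{Km\ell/M}=C\sigma\sqrt{M\ell}$. ∎

Taking $\mathcal X$ to be a basis and $v$ the sum of its elements gives $m=\Delta=1$ and $K=r$. Hence the exponent $1/4$ in Theorem 1 cannot be increased.

The next family shows that Theorem 5 is tight across its range. For integers $m,q\ge1$, let $v$ and $(e_{ij})_{i\le m,\,j\le q}$ be an orthonormal basis, and put

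$$\mathcal X_{m,q}=\{e_{ij}\}\cup\{g_1,\dots,g_m\},\qquad g_i=v-\sum_{j=1}^qe_{ij}.$$

For each $i$, the target $v$ is the sum of the linearly independent vectors $g_i,e_{i1},\dots,e_{iq}$, so all of them lie in $U$. Thus $r=mq+1$, $K=m(q+1)$ and $K-r+1=m$.

**Theorem 6** *For $\mathcal X_{m,q}$ and $n\ge K^2$, we have $\mathfrak P_n^\star\ge(Km)^{1/4}/800$.*

The proof is in Appendix E. For $a\in[0,1]$, choosing $m=r^{a+o(1)}$ and $n=K^2$ gives $\mathfrak P_n^\star=r^{(1+a)/4+o(1)}$. Every exponent in $[1/4,1/2]$ therefore occurs. Among comparison graphs at polynomial horizons $n\ge d^6$, the cycle has exponent $1/4$. The complete graph has exponent $1/2$, since up to signs it contains a linear image of $\mathcal X_{d-2,1}$.

Well-spread sets have the largest exponent for every target.

**Theorem 7** *Let $a\in(0,1]$ and let $\mathcal X\subset\mathbb R^d$ consist of $N$ vectors of norm at least $a\sqrt d$ with $\sum_xxx^\top\preceq NI$. Suppose that for each unit vector $u$, at least $aN$ of them satisfy $|\langle x,u\rangle|\ge a$. Then, for every $v\ne\mathbf 0$ and $n\ge N$,*

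$$\mathfrak P_n^\star\ge a^{7/2}\sqrt d/40 .$$

By the Paley–Zygmund inequality, $\{-1,1\}^d$ satisfies these conditions with $a=1/6$.

**Proof** Take $\|v\|=1$ and $h=a^2\sqrt{d/(2N)}/20$. Run a Brownian motion $\varphi$ from $hv$ for unit time with covariance $I/(2N)$. Select each $x$ once, at the first time, if any, that $\langle x,\varphi_s\rangle=0$. Then (1) holds.

By Fact 8(a), the expected number of vectors never selected is at most

$$\sum_x\frac{h|\langle x,v\rangle|\sqrt{2N}}{a\sqrt d}\le\frac{aN}{20}.$$

With probability at least $0.9$ this number is at most $aN/2$, and then $D\succeq(a^3N/2)I$. With probability $1/2$ we have $\langle v,\varphi_1\rangle\ge h$. Both events hold with probability at least $0.4$, and Lemma 2 completes the proof. ∎

## 6. Discussion

**Implications for bandits** Fixing a finite action set in advance does not make policy-independent confidence intervals dimension-free. Adding one generic action to a $d$-armed bandit already gives every arm a price of $d^{1/4-o(1)}$ at the horizon of Theorem 1, and least squares pays order $\sqrt d$. These are statements about estimation, and they do not imply regret lower bounds for particular algorithms.

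**What remains open** We have not removed the factor $r^{-\varepsilon}$ from Theorem 1. We also have no formula locating the exponent of an arbitrary set within $[1/4,1/2]$, and we do not know whether Theorem 1 holds when the statistician is told the policy.

**Regularisation** The proof of Lemma 2 uses a diffuse prior on $\theta$, and the horizon in Theorem 1 depends on $\Delta$. The results therefore do not determine the price for a kernel with a norm constraint at a given horizon. That would seem to require a scale-sensitive notion of irreducibility.

## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *Conference on Learning Theory*, 2012.

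H. Crapo. A higher invariant for matroids. *Journal of Combinatorial Theory*, 2, 1967.

Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. In *International Conference on Machine Learning*, 2018.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*. Springer, 2014.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 1941.

H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948.

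K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266 (revised version), 2021.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, 2023.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 2015.

T. Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 154, 1975.

## Appendix A. Technical facts

**Fact 8** *(a) A real Brownian motion started at $a$, whose increment over a time interval has variance $s^2$, avoids zero on that interval with probability at most $|a|/s$.*

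*(b) Let $B,B'$ be two coordinates of a multivariate Brownian motion, with correlation $\varrho$. For square-integrable functionals $f$ and $g$,*

$$|\operatorname{Cov}(f(B),g(B'))|\le|\varrho|\sqrt{\operatorname{Var}f(B)\operatorname{Var}g(B')}.$$

Part (a) follows from the reflection principle. Part (b) is the inequality of Gebelein (1941). It holds for path functionals because conditioning on $B$ multiplies the $j$th Wiener chaos of $B'$ by $\varrho^j$.

**Fact 9 (John, 1948)** *Suppose that the ellipsoid of largest volume in a convex body $P\subset\mathbb R^p$ is the unit ball. Then $P$ lies in the ball of radius $p$. Moreover, there are at most $p(p+3)/2$ unit vectors $u_j\in\partial P$ and weights $c_j'>0$ with $\sum_jc_j'u_j=\mathbf 0$ and $\sum_jc'_ju_ju_j^\top=I$.*

**Fact 10 (Abbasi-Yadkori et al., 2011, Theorem 1)** *Let $Z=\sum_tx_t\eta_t$ and let $D_0$ be a fixed positive definite matrix. Under any policy, with probability at least $1-\delta$,*

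$$\|Z\|^2_{(D+D_0)^{-1}}\le2\log(1/\delta)+\log\frac{\det(D+D_0)}{\det D_0}.$$

## Appendix B. Proof of Lemma 2

We complete a martingale of bounded quadratic variation to a Gaussian vector. This device goes back to Maurey (see Eldan and Lehec, 2014).

**Two valid noise sequences** Define a continuous local martingale $M_s\in\mathbb R^n$ by

$$(M_s)_t=\langle x_t,\varphi_s-\varphi_{s\wedge\tau_t}\rangle .$$

Let $X$ be the matrix with rows $x_t^\top$, and let $X(s)$ be obtained by zeroing the rows with $\tau_t\ge s$. Then $\mathrm d[M]_s=X(s)\Sigma(s)X(s)^\top\mathrm ds$, so $[M]_S\preceq I/2$ by (1).

Let $G\sim\mathcal N(\mathbf 0,I)$ be independent of $\mathscr B_S$. For $\omega\in\{-1,1\}$, put

$$\zeta=(I-[M]_S)^{1/2}G,\qquad\eta^\omega=\zeta-\omega M_S .$$

For each $a\in\mathbb R^n$, the process $\exp(-\mathrm i\omega\langle a,M_s\rangle+\frac12a^\top[M]_sa)$ is a bounded martingale. Optional stopping identifies the conditional characteristic function of $\eta^\omega$ and shows that, given $\mathscr B_{\tau_t}$,

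$$\eta^\omega\sim\mathcal N\big(-\omega M_{\tau_t},\,I-[M]_{\tau_t}\big).$$

The $t$th coordinate of $M$ vanishes up to time $\tau_t$. Hence $\eta_t^\omega$ is standard Gaussian and independent of $(\mathscr B_{\tau_t},\eta^\omega_1,\dots,\eta^\omega_{t-1})$.

For each fixed $\theta$ and $\omega$, the data $(X,X\theta+\eta^\omega)$ therefore arise from a valid policy. That policy draws $x_t$ from its conditional law given the past data.

**Reduction to testing** Suppose that an estimator $\mathcal E$ meets the coverage requirement with some $\beta'<\beta$. Draw $\omega$ uniformly and $\theta\sim\mathcal N(\mathbf 0,T^2I)$, independently of everything else. Put $\rho_t=\langle x_t,\varphi_{\tau_t}\rangle$ and $\vartheta=\theta-\omega\varphi_S$. Since $M_S=X\varphi_S-\rho$,

$$y=X\vartheta+\omega\rho+\zeta,\qquad\langle v,\theta\rangle=\langle v,\vartheta\rangle+\omega\langle v,\varphi_S\rangle .$$

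The error exceeds $\beta'\sigma$ on the event

$$F=\{\langle v,\varphi_S\rangle\ge\beta\sigma\}\cap\{\omega(\mathcal E-\langle v,\vartheta\rangle)\le0\},$$

so $\mathbb P(F)\le1/10$.

Consider instead the law under which $\vartheta\sim\mathcal N(\mathbf 0,T^2I)$ is independent of $(\mathscr B_S,G,\omega)$. Its total variation distance from the original law is at most $\mathbb E\min\{1,\|\varphi_S\|/T\}$, which tends to zero as $T\to\infty$.

Under this new law, given $\mathscr B_S$ and $\vartheta$, guessing $\omega$ means distinguishing the two Gaussians $\mathcal N(\pm\rho,I-[M]_S)$. With $\Phi$ the standard Gaussian distribution function, any guess is wrong with probability at least

$$\Phi(-\sqrt2\|\rho\|)\ge\Phi(-\sqrt2/4)>0.36.$$

Thus $\liminf_{T\to\infty}\mathbb P(F)\ge0.36/3>1/10$, a contradiction. ∎

## Appendix C. Proof of Lemma 3

We find a bounded cell in the arrangement of hyperplanes orthogonal to the covariates, and put that cell in John's position. The existence of such a cell is classical (Crapo, 1967; Zaslavsky, 1975), but we include a proof. Bubeck et al. (2012) use John's theorem on the action set itself, whereas we use it in parameter space.

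**A bounded cell** By minimality of $U$, the set $\mathcal X$ spans $U$. Call $\mathcal A\subset\mathcal X\cup(-\mathcal X)$ *good* if $v$ is a combination of all its elements with strictly positive coefficients, and some linear functional $\psi$ is strictly positive on $\mathcal A$. A minimal subset of $\mathcal X$ whose span contains $v$ becomes good after changing signs.

Take a good $\mathcal A$ whose span $U_1$ has maximal dimension, and suppose that $U_1\ne U$. Choose $\mathcal B\subset\mathcal X$ forming a basis modulo $U_1$. By minimality of $U$, some element of $\mathcal X$ lies in neither $U_1$ nor $\operatorname{span}\mathcal B$. Expanding it gives a relation

$$w_0+\sum_{i=1}^h\alpha_iw_i=u\in U_1\setminus\{\mathbf 0\},\qquad h\ge1,\quad\alpha_i>0,$$

where all $w_i$ lie in $\mathcal X\cup(-\mathcal X)$ and $w_1,\dots,w_h$ are independent modulo $U_1$.

Perturb $\psi$ so that $\psi(u)\neq0$, and negate the relation if necessary so that $\psi(u)>0$. Extend $\psi$ from $U_1$ by giving $w_1,\dots,w_h$ small positive values. Then $\psi(w_0)>0$ as well.

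For small $\epsilon>0$, the vector $v-\epsilon u$ is still a strictly positive combination of $\mathcal A$. Writing $v=(v-\epsilon u)+\epsilon u$ shows that $\mathcal A\cup\{w_0,\dots,w_h\}$ is good, which contradicts maximality.

Hence $\mathcal A$ spans $U$, and

$$P=\{\psi:\ \psi(v)=1,\ \psi(a)\ge0\text{ for all }a\in\mathcal A\}$$

is a bounded polytope of dimension $p=r-1$.

**John's position** Choose affine coordinates $\xi\in\mathbb R^p$ on $\{\psi:\psi(v)=1\}$ in which the largest ellipsoid in $P$ is the unit ball. Vectors in $U$ correspond linearly and bijectively to affine functions of $\xi$, and $v$ corresponds to the constant $1$.

Each contact point $u_j$ from Fact 9 lies on a facet tangent to the ball. So some $a_j\in\mathcal A$ corresponds to $\gamma_j(1-\langle u_j,\xi\rangle)$ with $\gamma_j>0$.

Map the affine function $\alpha-\langle u,\xi\rangle$ to $(\alpha,\sqrt p\,u)\in\mathbb R^r$. Then $v$ maps to $e_1$, and $a_j$ maps to $\gamma_j\sqrt r\,z_j$, where $z_j=(1,\sqrt p\,u_j)/\sqrt r$ is a unit vector. With $c_j=rc_j'/p$, Fact 9 gives the first two identities in (2).

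**The scale factors** Since $P$ lies in the ball of radius $p$,

$$\gamma_j\le\max_{\psi\in P}\psi(a_j)\le r\gamma_j.$$

The maximum is attained at a vertex. By Cramer's rule it is a ratio of two nonzero absolute determinants of vectors from $\mathcal X\cup\{v\}$, and so lies in $[1/\Delta,\Delta]$. Hence $\max_j\gamma_j/\min_j\gamma_j\le r\Delta^2$.

Scale the coordinates so that $\sum_jb_j^2=1$, and rescale $v$ to unit length. Then $\max_jb_j^2\ge r^{-2}$, which gives $\min_jb_j^2\ge r^{-4}\Delta^{-4}$. ∎

## Appendix D. Proof of the upper bound in Theorem 4

Consider all pairs consisting of a linearly independent set $\mathcal B\subset\mathcal X$ and powers of two $1\le n_x\le n$ for $x\in\mathcal B$. There are at most $e^{Cr\ell}$ such pairs. For each pair, apply Fact 10 in $\operatorname{span}\mathcal B$ to the covariates lying in that subspace, with $D_0=\sum_{x\in\mathcal B}n_xxx^\top$. Taking $\log(1/\delta)=Cr\ell$, all these bounds hold together with probability at least $0.9$.

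Now work in the range of the realised design matrix $D$. Choose a basis $\mathcal B$ of this range maximising $\det\sum_{x\in\mathcal B}N_xxx^\top$, and choose powers of two $n_x\in(N_x/2,N_x]$. Then $D_0\preceq D$, and the Cauchy–Binet formula gives $\det(D+D_0)\le(4K)^r\det D_0$. Therefore

$$\|Z\|^2_{D^{-1}}\le2\|Z\|^2_{(D+D_0)^{-1}}\le Cr\ell .$$

When $\sigma<\infty$, the error of least squares is at most $\sigma\|Z\|_{D^{-1}}$ in absolute value. ∎

## Appendix E. Proof of Theorem 6

Let $h=\sqrt q/100$ and $\varphi_0=hv$. Select each $e_{ij}$ once at time zero. The $v$-coordinate of $\varphi$ stays fixed. Each block $(\varphi_{ij})_{j\le q}$ of the remaining coordinates moves independently, in two stages.

**First stage** During $[0,1/4]$, the block follows a standard Brownian motion in the direction $(1,\dots,1)/\sqrt q$, stopped when its coordinates sum to $h$. By Fact 8(a), this fails to happen with probability at most $1/50$. A failed block does not move again.

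**Second stage** In a successful block every coordinate now equals $1/(100\sqrt q)$. During $[1/4,1/2]$, the block follows a walk in the style of Lovett and Meka (2015). Coordinates are frozen when they reach zero, and the others move as a standard Brownian motion projected on the subspace of vectors with zero sum.

While at least two coordinates survive, each has variance rate at least $1/2$. By a time change and Fact 8(a), the expected number of survivors is at most

$$1+q\cdot\frac{\sqrt8}{100\sqrt q}\le1.03\sqrt q .$$

Call a block *good* if it succeeds and has at most $20\sqrt q$ survivors. Each block is good with probability at least $0.9$. With probability at least $0.8$, at least half of the blocks are good.

**Final measurements** At time $1/2$, for each good block $i$, select $g_i$ and each frozen $e_{ij}$ a further $q$ times. The total number of rounds is at most $mq(q+2)\le K^2$.

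Every covariate is orthogonal to $\varphi$ when it is selected. During the motion, $\Sigma(s)\preceq I$ and $D(s)\preceq I$. Hence (1) holds.

For a good block, the representation $v=g_i+\sum_je_{ij}$ gives weights whose squared norm is at most $20\sqrt q+(q+1)/q\le22\sqrt q$. Averaging over at least $m/2$ good blocks gives $\sigma^2\le44\sqrt q/m$. Since $\langle v,\varphi_{1/2}\rangle=h$, Lemma 2 yields

$$\mathfrak P_n^\star\ge\frac{(m^2q)^{1/4}}{100\sqrt{44}}\ge\frac{(Km)^{1/4}}{800}.\qquad∎$$
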